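# The Discrete-Logarithm Limit of Diagonal SSMs for State-Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Shakerinava et al. (2026) showed that $k$-layer input-dependent complex diagonal (DCD) state-space models (SSMs) track exactly the groups of derived length at most $k$ at finite precision. Their gates are arbitrary functions. We determine when the gates can be small, and find an obstruction that affects even cyclic groups. A non-expansive $k$-layer DCD SSM of size $s$ that tracks a group with efficient multiplication yields circuits of size $s^{O(k)}$ for discrete logarithms in that group. This holds at infinite precision, and it requires only constant accuracy on random sequences of length $s^{O(k)}$. At fixed depth, derived length and discrete logarithms are the only obstructions to polynomial size. The dependence on depth is tight: for a cyclic group with $n$-bit elements and exponentially hard logarithms, polynomial size takes $\Theta(n/\log n)$ layers, although one layer suffices when size is ignored.

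## 1 Introduction

An expressivity theorem says that a model can represent a solution. To be useful, that solution must also fit in a model of reasonable size. The difference matters for state-tracking, because a few program variables already have exponentially many states. Consider the loop

`y = 1; for x in inputs: y = (y * x) % p`

where $p$ is an $n$-bit prime. It tracks the cyclic group $\mathbb F_p^\times$. A nonlinear RNN of size $O(n^2)$ runs it exactly at every length.

According to Shakerinava et al. (2026), this task lies at the bottom of the hierarchy for diagonal SSMs, since one layer tracks any Abelian group. Their layer responds to the token $g^a$, where $g$ is a generator, with a rotation by $2\pi a/(p-1)$. Its gate therefore computes a discrete logarithm. One might hope that more coordinates, additive inputs, forgetting, or a few more layers would avoid this computation.

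We prove that they do not. From any accurate non-expansive model we extract a circuit for logarithms (Theorem 1). This gives an exact characterization of the groups that $k$ layers track at polynomial size (Theorem 2). We then construct deep models that match the lower bound up to the constant in the exponent, when logarithms are exponentially hard (Theorem 3).

The three theorems are unconditional. Superpolynomial bounds for particular groups use the conjectured hardness of discrete logarithms, and Theorem 2 shows that this assumption is necessary.

## 2 Background

### 2.1 SSMs

A *network* is a feedforward ReLU network of any depth, with rational weights and linear output units. Its *size* is the number of units, including inputs and outputs, plus the total bit length of its weights and biases. Complex numbers are handled as pairs of reals.

**Definition 1 (DCD SSM).** A $k$-layer DCD SSM reads tokens $x_t\in\{0,1\}^n$. Layer $r$ has a state in $\mathbb C^{d_r}$, updated by

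$$h_t^{(r)}=\lambda\odot h_{t-1}^{(r)}+b,\qquad \lambda=\rho\odot\exp(2\pi\mathrm i\,\theta).$$

The vectors $\rho,\theta\in\mathbb R^{d_r}$ and $b\in\mathbb C^{d_r}$ are computed by a *gate* network from $(x_t,h_t^{(1)},\dots,h_t^{(r-1)})$, and $\rho$ is clipped to $[0,1]$. A *decoder* network maps the states of all layers to $\mathbb R^n$. The *size* of the SSM is the total size of these networks plus the bit length of the initial state, whose real and imaginary parts are rational.

This is the model of Shakerinava et al. with a cost for the gates and with $|\lambda|\le1$, as in Mamba, negative Mamba and AUSSM. The decoder can be given the token by copying it into coordinates with $\lambda=0$. Arithmetic is exact. A model has *finite precision* if it reaches only finitely many states. Our constructions have finite precision, and our lower bound does not assume it.

### 2.2 Groups, Logarithms, and State-Tracking

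Throughout, $G$ is a nontrivial finite group whose elements are distinct strings in $\{0,1\}^n$, with $n\ge2$. Its *derived length* is the least length of a subnormal series with Abelian factors. Circuits are Boolean with fan-in two, and their size counts inputs, outputs and gates. We write $\mathrm{Mul}(G)$ for the least size of a circuit that multiplies two elements.

An SSM is *correct* on $x_1\dots x_T\in G^T$ if each of its final outputs is within $1/4$ of the corresponding bit of the product $x_1\cdots x_T$. Its *accuracy at length $T$* is the fraction of $G^T$ on which it is correct. It *tracks* $G$ if it is correct on all nonempty words.

**Definition 2 (Logarithm complexity).** $\mathrm{Log}(G)$ is the least size of a circuit that, for some fixed $g_1,\dots,g_R\in G$, maps each $y\in G$ to bits $z_1,\dots,z_R$ with $y=g_1^{z_1}\cdots g_R^{z_R}$.

**Example 1.** For $G=\langle g\rangle$, this is the circuit complexity of the discrete logarithm, up to a factor $n^{O(1)}$. In one direction, take $g_j=g^{2^{j-1}}$. In the other, add the hard-wired logarithms of the selected $g_j$.

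For suitable elliptic-curve groups, $\mathrm{Log}(G)=2^{\Omega(n)}$ is conjectured. Known attacks with free precomputation cost about $|G|^{1/3}$ (Bernstein and Lange, 2013), which is optimal for generic algorithms (Corrigan-Gibbs and Kogan, 2018).

## 3 Related Work

Karuvally et al. (2025) track Abelian groups with one unitary diagonal layer. Shakerinava et al. (2026, Theorem 2) prove that $k$ diagonal layers track $G$ at finite precision if and only if $G$ has derived length at most $k$. Rochau (2026, Corollary 14) extends the criterion to triangular layers with bounded states, continuous maps and a decoding margin. Heo et al. (2026) give a Lie-algebraic counterpart. These characterizations do not charge for the gates, and they place every Abelian group in one layer.

Merrill et al. (2024) limit SSMs by placing them in $\mathsf{TC}^0$. That argument does not apply to our example, because iterated multiplication modulo $p$ is itself in $\mathsf{TC}^0$ (Hesse et al., 2002). Zubić et al. (2026) prove memory lower bounds for function composition by communicating the affine map that a block of tokens applies to a layer. We use the same block summaries. Communication alone gives no superpolynomial bound here, since the product of a block takes only $n$ bits.

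Several ingredients come from elsewhere. Turning additive relations into logarithms is the principle of index calculus. Bellare and Micciancio (1997) obtain logarithms from collisions between products. Solving for short integer combinations with a lattice trapdoor is familiar from Gentry et al. (2008). Deducing approximate shift invariance from a small entropy increment goes back to Kaimanovich and Vershik (1983). Our upper bounds use the cascade of Shakerinava et al., collection in polycyclic groups (Holt et al., 2005), and trees of partial products (Liu et al., 2023). The new contributions are the reduction from arbitrary multi-layer SSMs and the resulting characterization and tradeoff.

## 4 Theoretical Results

### 4.1 Lower Bound

The goal of this subsection is the following theorem.

> **Theorem 1.** There is an absolute constant $C$ with the following property. Let $M$ be a $k$-layer DCD SSM and let $s=\max(\mathrm{size}(M),\mathrm{Mul}(G))$. At every length $T<\mathrm{Log}(G)$, the accuracy of $M$ on $G$ is less than $s\,T^{-1/(Ck)}$. In particular, if $M$ tracks $G$, then
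> $$\mathrm{Log}(G)\le s^{Ck}.$$

The idea is to insert an unknown element $y$ into a word and adjust the other tokens so that the output does not change. If the other tokens come from a fixed short list, this expresses $y$ in terms of that list. The difficulty is to compute the adjustment efficiently while keeping the word random.

We start with a single sum. Subset sum is hard in general, but it becomes easy if the summands may be chosen in advance.

> **Lemma 1.** For every integer $B\ge2$ there is an $R=B^{O(1)}$ such that the following holds. Let $V=-V$ be a set of integers in $[-2^B,2^B]$ containing $0$. There are $u_1,\dots,u_R\in V$ and a circuit of size $B^{O(1)}$ that maps each $v\in V$ to a set $J\subseteq[R]$ with $\sum_{j\in J}u_j=v$.

See Appendix B.1 for the proof. This lets us replace one term of a random sum and compensate elsewhere.

> **Lemma 2.** There is an absolute constant $c_0$ such that the following holds for $B\ge2$, $0<\eta<1$ and $L\ge(B/\eta)^{c_0}$. Let $a=(a_1,\dots,a_L)$ have independent entries with finitely supported laws $\mu_1,\dots,\mu_L$. Let $\sigma(a)=\sum_j f_j(a_j)$, where each $f_j$ is integer-valued and $|f_j|\le2^{B-1}$.
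>
> There are a uniform index $i\in[L]$, independent of $a$, and a random map $P$, jointly distributed with $(a,i)$, with these properties.
>
> 1. The tuple $P(x)$ has $x$ in position $i$ and one of two fixed values in each other position. A circuit of size $B^{O(1)}$ computes the choices from $f_i(x)$.
> 2. If $a^*$ is a fresh sample from $\mu_i$, then $(\sigma(a),P(a^*))$ is within total variation distance $\eta$ of $(\sigma(a),a)$.

The proof is in Appendix B.2.

To handle several layers, we arrange sums in a tree. For $N=L^K$, the *level-$j$ blocks* are the consecutive intervals of length $L^j$ that partition $[N]$. A block of positive level has $L$ *children* one level down. We write $w_u$ for the part of a word $w$ on the block $u$.

**Definition 3 (Sum tree).** A sum tree of height $K$ gives each $w\in G^N$ a label at every block $u$ of level $j\ge1$:

$$\sigma_u(w)=\sum_{c\text{ child of }u}f_{c,\tau_{j-1}(w)}(w_c).$$

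Here the *transcript* $\tau_j(w)$ lists all labels of levels $1,\dots,j$, and $\tau_0$ is empty. The tree has *parameters* $(B,D)$ if, for each fixed $c$ and $\tau$, the integer-valued function $f_{c,\tau}$ satisfies $|f_{c,\tau}|\le2^{B-1}$ and has a circuit of size $D$.

A *template* is a map $W:G\to G^N$ that puts its argument in one fixed position and one of two fixed elements in each other position.

> **Lemma 3.** Consider a sum tree with parameters $(B,D)$ and $L\ge(B/\eta)^{c_0}$. Let $w\in G^N$ be uniform and let $\tau=\tau_K(w)$. There is a random template $W$, jointly distributed with $\tau$, such that for an independent uniform $y\in G$ the pair $(\tau,W(y))$ is within distance $K\eta$ of $(\tau,w)$. Every value of $W$ has a circuit of size $K(D+B^{O(1)}+O(Nn))$.

This is proved in Appendix B.3. Finally, each SSM layer costs two levels of the tree, one for its multipliers and one for its additive inputs.

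> **Lemma 4.** Let $M$ have $k$ layers and size at most $s$, where $s$ exceeds an absolute constant. Fix a word $\bar x$ and $L\ge2$ such that $N=L^{2k}$ satisfies $|\bar x|+N\le2^{s^2}$. There is a sum tree of height $2k$ with parameters $(s^9,Ns^{O(1)})$ such that, whenever $\tau_{2k}(w)=\tau_{2k}(w')$, the outputs of $M$ on $\bar xw$ and $\bar xw'$ differ by less than $1/2$ in each coordinate.

Appendix B.4 proves the lemma, and Appendix B.5 deduces Theorem 1.

### 4.2 Fixed Depth

At fixed depth, Theorem 1 has a converse.

> **Theorem 2.** Fix $k$, and let $G_n\subseteq\{0,1\}^n$ be groups with $\mathrm{Mul}(G_n)=n^{O(1)}$. There are $k$-layer DCD SSMs of size $n^{O(1)}$ that track $G_n$ at finite precision if and only if every $G_n$ has derived length at most $k$ and $\mathrm{Log}(G_n)=n^{O(1)}$.

The proof is in Appendix B.6.

### 4.3 Growing Depth

With more layers, a model can do without a logarithm circuit.

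> **Theorem 3.** Let $G$ be solvable of derived length $\ell$. For every $1\le j\le n$, some $(\ell+j+2)$-layer DCD SSM of size $|G|^{1/j}\,\mathrm{Mul}(G)\,n^{O(1)}$ tracks $G$ at finite precision.

The construction is in Appendix B.7. Together, the bounds determine the tradeoff for hard cyclic groups.

> **Corollary 1.** Let $G_n\subseteq\{0,1\}^n$ be cyclic, with $\mathrm{Mul}(G_n)=n^{O(1)}$ and $\mathrm{Log}(G_n)=2^{\Omega(n)}$. For $1\le k\le n$, the least size $S_k$ of a $k$-layer DCD SSM that tracks $G_n$ satisfies
> $$\log S_k=\Theta(n/k+\log n).$$
> In particular, $\Theta(n/\log n)$ layers are necessary and sufficient for polynomial size.

*Proof.* We have $S_k\ge n$, so $\mathrm{Mul}(G_n)\le S_k^{O(1)}$. Theorem 1 then gives $\log S_k=\Omega(n/k)$. For the upper bound with $k\ge4$, take $j=k-3$ in Theorem 3. For $k\le3$, use the construction of Appendix B.6 with a table of logarithms, which has size $2^{O(n)}$. ∎

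## 5 Diagonal SSMs for $\mathbb F_p^\times$

We return to the opening loop to illustrate Theorem 3 and the role of the assumption $|\lambda|\le1$.

### 5.1 Slowing Down the Input

One layer keeps a clock. The next stores $Q$ tokens, and its successor receives their product once every $Q$ steps. After $j$ such buffers, one group element arrives every $Q^j$ steps.

If $Q^j\ge p$, there is time to find the logarithm of that element by exhaustive search. At clock value $a$, the top gate compares $g^a$ with the waiting element, and on a match it rotates by $2\pi a/(p-1)$. The decoder combines the accumulated power of $g$ with the elements still waiting. Taking $Q=n$ gives polynomial size with $O(n/\log n)$ layers.

The clock and buffers alone are correct at all lengths below $Q^j$, for any group. Thus the length $s^{O(k)}$ at which Theorem 1 takes effect also has the right form.

### 5.2 Expanding Transitions

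Without the clipping of $\rho$, two layers of size $n^{O(1)}$ would track $\mathbb F_p^\times$. The first layer keeps the parity of $t$ and the integer $h_t=x_th_{t-1}$, with $h_0=1$. The second has two coordinates, initially $1$, whose roles alternate. At each step one is reset to $1$ and the other is multiplied by $\exp(2\pi\mathrm i\,h_t/p)$. The latter encodes $h_t\bmod p$, which the decoder reads as in Appendix A.2.

This model stores an integer of up to $nt$ bits. It shows that Theorem 1 needs a stability assumption, unless logarithms modulo $p$ have polynomial-size circuits.

## 6 Discussion

The obstruction concerns large alphabets. As in Shakerinava et al., tokens range over the whole group. If they were confined to polynomially many elements, their logarithms could be stored in the gates. Our results therefore do not explain the training failures observed on small groups such as $S_3$.

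Two questions remain open. First, Shakerinava et al. show that forgetting does not enlarge the class of trackable groups, yet the buffers in Theorem 3 rely on it. We do not know whether purely unitary models achieve the same tradeoff. Second, Lemma 4 uses commutativity of the multipliers, so it does not cover general block-diagonal or dense transitions.

## 7 Conclusion

The derived-length characterization of diagonal SSMs holds at polynomial size precisely for those efficiently multipliable groups that have small logarithm circuits. When logarithms are exponentially hard, even a cyclic group needs nearly linearly many layers in the bit length of its elements, and that many layers suffice.

## Appendix A. Background: Stability and Coordinates

### A.1 Stability

Distances between vectors are in the maximum norm. Summing over paths shows that a network of size $s$ is $2^s$-Lipschitz and has norm at most $2^s$ at zero. Hence $\lambda$ and $b$ are $2^{s+3}$-Lipschitz functions of the lower states.

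Let $M$ have size at most $s$, so that $k,n,d_r\le s$. Take $s$ large and put

$$\Gamma=2^{s^5},\qquad\delta=2^{-s^7}.$$

Over an interval of a run, layer $r$ undergoes an affine map $h\mapsto\Lambda\odot h+\beta$ with $|\Lambda|\le1$. The following facts hold for runs from the initial state of length at most $2^{s^2}$.

- **(S1)** All states and all translations $\beta$ have norm at most $\Gamma$.
- **(S2)** Suppose two runs read the same subword, starting from states whose layers below $r$ differ by at most $\varepsilon$. Then their coefficients $\Lambda,\beta$ for layer $r$ differ by at most $\Gamma\varepsilon$.
- **(S3)** After a fixed prefix, a circuit of size $Ns^{O(1)}$ computes $\Lambda,\beta$ to within $\delta^2$ from a subword of given length at most $N$.

For (S1), suppose the lower layers are bounded by $H\ge1$. Then $|b|\le2^{s+2}H$. Since $|\lambda|\le1$, the next layer and its translations are bounded by $2^{s^2+s+3}H$. After $k\le s$ layers the bound is at most $2^{2s^3}$.

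Now compare an exact run with a run on the same tokens that has an initial error, and an error at each step, of at most $\varepsilon$. Suppose the lower layers differ by at most $E\ge\varepsilon$ throughout. The identity

$$\lambda'h'-\lambda h=\lambda'(h'-h)+(\lambda'-\lambda)h$$

shows that each step increases the error in the next layer by at most $2^{s+3}E(2^{2s^3}+1)+\varepsilon$. That layer therefore differs by at most $2^{3s^3}E$, and the total amplification is at most $2^{3s^4}\le\Gamma$. The same estimate applies to the recurrences $\Lambda\leftarrow\lambda\Lambda$ and $\beta\leftarrow\lambda\beta+b$. This proves (S2). For (S3), hard-wire an approximation of the starting state and simulate with $O(s^7)$-bit numbers.

### A.2 Reading Roots of Unity

Networks simulate Boolean circuits exactly with constant overhead. For $q\le2^m$, a network of size $m^{O(1)}$ can also map $\exp(2\pi\mathrm i\,a/q)$ exactly to the bits of $a\bmod q$.

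To see this, let $\Delta=2^{-m-3}$. The roots have at most $2^{m+1}$ distinct real and imaginary parts. Consider the $2^{m+2}$ equally spaced shifts in $[0,\Delta)$. Each part lands closer than $2^{-m-3}\Delta$ to the grid $\Delta\mathbb Z$ for at most one shift. So some shift keeps every part at least that far from the grid.

Binary search on the grid now finds the cell of each shifted part exactly, with each comparison made by two ReLUs of slope $2^{O(m)}$. This locates the root to within $2^{-m-1}$. A Boolean circuit recovers $a$ by approximating the argument and rounding.

### A.3 Coordinates in a Solvable Group

Let $G=G^{(0)}>\dots>G^{(\ell)}=\{e\}$ be the derived series. Write $A_r=G^{(r-1)}/G^{(r)}$ as $\prod_j\mathbb Z/q_{rj}$ with $q_{rj}\ge2$, and lift its generators to $a_{rj}\in G^{(r-1)}$. For $\xi\in A_r$, put $\psi_r(\xi)=\prod_j a_{rj}^{\xi_j}$ with $0\le\xi_j<q_{rj}$.

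Each $g\in G$ has unique *coordinates* $\xi_r(g)\in A_r$ such that

$$g=\psi_\ell(\xi_\ell(g))\cdots\psi_1(\xi_1(g)).$$

Let $\pi_r(g)$ be the product of the rightmost $r$ factors. It depends only on the coset $gG^{(r)}$.

We have $g=u\,\pi_{r-1}(g)$, where $u\in G^{(r-1)}$ has class $\xi_r(g)$. Left multiplication by $u$ preserves the first $r-1$ coordinates and adds this class to the $r$th. Thus

$$\xi_r(gx)=\xi_r(g)+\xi_r\big(\pi_{r-1}(g)\,x\big).\tag{1}$$

Expanding the exponents in binary writes $g$ as a product of at most $2n$ fixed *letters* $a_{rj}^{2^t}$, each raised to a coordinate bit. So $2n$ multiplications recover $g$ from its coordinates.

We also need that **multiplication in coordinates has circuits of size $n^{O(\ell)}$**. This is the usual collection process, and we verify the bound by induction on $\ell$. A fixed automorphism of $G'=G^{(1)}$ can be applied with $2n$ multiplications in $G'$, by replacing each letter with its image. An element of $G'$ can therefore be moved left past $4n$ letters with $O(n^2)$ such multiplications.

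To multiply $u\psi_1(\xi)$ by $u'\psi_1(\xi')$, where $u,u'\in G'$, first move $u'$ left. Then sort the remaining letters by generator, using a fixed sequence of $O(n^2)$ adjacent swaps. Each swap emits either the identity or a fixed commutator, which we move left. Finally, reduce the exponents modulo $q_{1j}$ and move left each emitted $a_{1j}^{q_{1j}}\in G'$. In total this takes $O(n^4)$ multiplications in $G'$ and $n^{O(1)}$ other gates, which completes the induction.

## Appendix B. Proofs

### B.1 Proof of Lemma 1

We use the following result on the closest vector problem with preprocessing (Dadush et al., 2014; Lagarias et al., 1990, gave an earlier polynomial factor). For every lattice $\mathcal K\subseteq\mathbb Q^m$ there is an advice string of length polynomial in the bit length of a basis. Given this advice and $z\in\mathbb Q^m$, a polynomial-time algorithm finds a lattice point within $O(m)\cdot\operatorname{dist}(z,\mathcal K)$ of $z$.

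Choose a maximal list $v_1,\dots,v_m\in V$ whose $2^m$ subset sums are distinct. Then $2^m\le2m2^B+1$, so $m=O(B)$. By maximality, every $v\in V$ equals $\sum_j\zeta_jv_j$ for some $\zeta\in\{0,\pm1\}^m$. The lemma is immediate if $m\le1$.

Otherwise let $\mathcal K=\{z\in\mathbb Z^m:\sum_jz_jv_j=0\}$, which has a basis of bit length $B^{O(1)}$. Hard-wire its advice, together with Bézout coefficients for the $v_j$.

Given $v\in V$, the circuit first computes some $z'\in\mathbb Z^m$ with $\sum_jz'_jv_j=v$. Since $z'-\zeta\in\mathcal K$, we have $\operatorname{dist}(z',\mathcal K)\le\sqrt m$. Subtracting the lattice point found by the algorithm leaves an integer solution $z$ with all $|z_j|\le Z$, where $Z=O(B^{3/2})$.

Let the list $(u_j)$ contain $Z$ copies of each of $\pm v_1,\dots,\pm v_m$, padded with zeros to a length depending only on $B$. For each $j$, the circuit selects $|z_j|$ copies of the appropriate sign. ∎

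### B.2 Proof of Lemma 2

**Almost invariant sums.** Take $R$ from Lemma 1 and put $\kappa=\eta/(4R)$. Choose an integer $Q=(B/\eta)^{O(1)}$ with $(B+\log_2(2Q))/Q\le\kappa^4$. Choose $c_0$ so that $L>RQ$.

Write $S_I=\sum_{j\in I}f_j(a_j)$, and let $H_m$ be the average Shannon entropy of $S_I$ over all sets $I$ of size $m$. We have $H_0=0$ and $H_Q\le B+\log_2(2Q)$. Hence $H_{m+1}-H_m\le\kappa^4$ for some $m<Q$. For $i\notin I$, independence gives

$$H(S_{I\cup\{i\}})-H(S_I)=\mathbb E_{x\sim\mu_i}\,\mathrm{KL}\big(S_I+f_i(x)\,\big\|\,S_{I\cup\{i\}}\big).$$

Average over a uniform $I$ of size $m$ and a uniform $i\notin I$. The inequalities of Pinsker and Jensen yield

$$\mathbb E\,\mathrm{TV}\big(S_I+f_i(x),\,S_{I\cup\{i\}}\big)\le\kappa^2.\tag{2}$$

Independently of $a$, choose uniformly an index $i$ and disjoint sets $I_1,\dots,I_R\subseteq[L]\setminus\{i\}$ of size $m$. Call $x$ *good* if the distance in (2) is at most $\kappa$ for all $R$ sets. By Markov's inequality, each of $a_i$ and $a^*$ fails to be good with probability at most $R\kappa$.

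Let $V$ consist of $0$ and the differences $f_i(x)-f_i(x')$ with $x,x'$ good. By the triangle inequality,

$$\mathrm{TV}(S_{I_j}+v,\,S_{I_j})\le2\kappa\qquad(v\in V,\ j\in[R]).\tag{3}$$

**The map $P$.** Apply Lemma 1 to $V$ to get $u_1,\dots,u_R$. These depend on the index sets but not on $a$. By (3), we can couple $a_{I_j}$ with a tuple $a'_{I_j}$ of the same law so that

$$S_{I_j}(a')=S_{I_j}(a)+u_j\tag{4}$$

except with probability $2\kappa$. Draw each $a'_{I_j}$ using only $a_{I_j}$ and fresh randomness.

On input $x$, the map $P$ feeds $f_i(a_i)-f_i(x)$ to the circuit of Lemma 1 and obtains a set $J$. It returns $a$ with $a_i$ replaced by $x$, and with $a_{I_j}$ replaced by $a'_{I_j}$ for each $j\in J$. With $a$ and $a'$ hard-wired, this has property 1.

**The law of the output.** Given the index sets, $J$ depends only on $(a_i,a^*)$. This pair is independent of all other entries of $a$ and of $a'$. Hence $P(a^*)$ has exactly the law of $a$.

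If $a_i$ and $a^*$ are good and all the equations (4) hold, then $\sigma(P(a^*))=\sigma(a)$. This fails with probability at most $4R\kappa=\eta$. So $(\sigma(a),P(a^*))$ is within $\eta$ of $(\sigma(P(a^*)),P(a^*))$, which has the law of $(\sigma(a),a)$. ∎

### B.3 Proof of Lemma 3

Conditioned on $\tau_j$, the subwords on the level-$j$ blocks are independent. This follows by induction, since once $\tau_{j-1}$ is fixed, each level-$j$ label depends only on its own block. Write $\mu_{u,\tau_j}$ for the conditional law of $w_u$.

For every level-$j$ block $u$ and every value of $\tau_j$, we construct a random template. Let $e_u(\tau_j)$ be the distance between $\mu_{u,\tau_j}$ and the law of the template's output on an independent uniform $y$. We prove by induction that

$$\mathbb E\,e_u(\tau_j)\le j\eta.$$

At level zero, use the identity map.

For $j\ge1$, fix $\tau_{j-1}$ and apply Lemma 2 to the children $c$ of $u$, with laws $\mu_{c,\tau_{j-1}}$ and functions $f_{c,\tau_{j-1}}$. Draw $(a,i,P)$, and then draw a fresh template $W_i$ for the $i$th child. The composition $P\circ W_i$ is a template.

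Since $i$ is uniform, replacing $a^*$ by $W_i(y)$ costs at most the average error of the children. The distance between $(\sigma(a),P(W_i(y)))$ and $(\sigma(a),a)$ is therefore at most

$$\eta+\frac1L\sum_c e_c(\tau_{j-1}).\tag{5}$$

The two pairs have the same first marginal. So (5) bounds the average distance between their second components conditioned on the first.

Suppose $\tau_j$ extends $\tau_{j-1}$ and gives $u$ the label $\sigma_u$. By independence of the blocks, $\mu_{u,\tau_j}$ is the law of $a$ given $\sigma(a)=\sigma_u$. Define the template for $(u,\tau_j)$ to be $P\circ W_i$ conditioned on this event, which does not involve $y$. Averaging (5) over $\tau_{j-1}$ completes the induction.

The case $j=K$ is the claimed distance bound. Each level adds one circuit for $f_{c,\tau}$, one selection circuit, and $O(Nn)$ gates to write the word. This gives the size bound. ∎

### B.4 Proof of Lemma 4

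Take $\Gamma$ and $\delta$ from Appendix A.1, and put $\varepsilon_r=\Gamma^{3r}\delta$. We first allow labels to be integer vectors. We define levels $1,\dots,2r$ by induction on $r$, maintaining this invariant:

> If $\tau_{2r}(w)=\tau_{2r}(w')$, then in the runs on $\bar xw$ and $\bar xw'$, layers $1,\dots,r$ differ by at most $\varepsilon_r$ at every boundary of a level-$2r$ block.

The invariant is vacuous for $r=0$. For the inductive step, fix a value of $\tau_{2r-2}$ and a word $w^\circ$ with this transcript.

Let $c$ be a block of level $2r-2$ or $2r-1$, and let $a\in G^{|c|}$. Define $\Lambda_c(a)$ and $\beta_c(a)$ as the coefficients applied to layer $r$ when $a$ is read after $\bar x$ and the part of $w^\circ$ preceding $c$. By (S3), circuits of size $Ns^{O(1)}$ approximate these functions of $a$ to within $\delta^2$.

For any $w$ with the fixed transcript, write $\Lambda_c^w,\beta_c^w$ for the true coefficients in the run on $\bar xw$. By the invariant and (S2), they are within $\Gamma\varepsilon_{r-1}$ of $\Lambda_c(w_c),\beta_c(w_c)$. Put

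$$\varepsilon'=\Gamma\varepsilon_{r-1}+3\delta\le2\Gamma\varepsilon_{r-1}.$$

All products of vectors below are coordinatewise.

**Level $2r-1$: multipliers.** Let $c$ have level $2r-2$. For each coordinate of $\Lambda_c(a)$, compute integers $0\le m\le\delta^{-2}$ and $|m'|\le\delta^{-2}$ such that $\exp(\delta(-m+\mathrm i\,m'))$ is within $3\delta$ of that coordinate. If the computed coordinate has modulus at most $\delta$, take $(m,m')=(\delta^{-2},0)$. Otherwise round its complex logarithm, clipping the real part at zero.

Let $f_c(a)$ list these integers, and let $\tilde\Lambda_c(a)$ be the vector they represent. The label of a level-$(2r-1)$ block $u$ then determines

$$\tilde\Lambda_u=\prod_{c\text{ child of }u}\tilde\Lambda_c(w_c).$$

All factors have modulus at most one. By telescoping, for any set $U$ of level-$(2r-1)$ blocks,

$$\Big\|\prod_{u\in U}\tilde\Lambda_u-\prod_{u\in U}\Lambda_u^w\Big\|\le N\varepsilon'.\tag{6}$$

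**Level $2r$: translations.** Let $v$ be a level-$2r$ block with children $u_1,\dots,u_L$. The weights $\omega_i=\prod_{j>i}\tilde\Lambda_{u_j}$ are determined by $\tau_{2r-1}$, so approximations of them can be hard-wired. Let $f_{u_i}(a)$ be a vector of Gaussian integers within distance one of $\delta^{-1}\omega_i\beta_{u_i}(a)$, computed using (S3).

The true translation over $v$ is

$$\beta_v^w=\sum_i\Big(\prod_{j>i}\Lambda_{u_j}^w\Big)\beta_{u_i}^w.$$

By (6) and (S1), its $i$th term is within $N\varepsilon'\Gamma+\varepsilon'$ of $\delta f_{u_i}(w_{u_i})$. Consequently,

$$\|\beta_v^w-\delta\sigma_v(w)\|\le2LN\varepsilon'\Gamma.\tag{7}$$

**The invariant.** Let $h$ be the state of layer $r$ after $\bar x$. After the level-$2r$ blocks $v_1,\dots,v_t$, that layer has state

$$\Big(\prod_{j\le t}\Lambda_{v_j}^w\Big)h+\sum_{i\le t}\Big(\prod_{i<j\le t}\Lambda_{v_j}^w\Big)\beta_{v_i}^w.$$

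Replace the products using (6), and then the translations using (7). The result depends only on $\tau_{2r}(w)$. Since $t\le N/L$, the total error is at most $4N^2\varepsilon'\Gamma$. Two words with the same transcript therefore give states within

$$8N^2\varepsilon'\Gamma\le16N^2\Gamma^2\varepsilon_{r-1}\le\varepsilon_r$$

of each other. The lower layers satisfy this bound by induction, so the invariant holds.

For $r=k$, the decoder outputs differ by at most $2^s\varepsilon_k\le2^{s+3s^6-s^7}<1/2$.

**Scalar labels.** Each vector $f_c(a)$ consists of at most $2s$ integers of absolute value at most $\delta^{-2}$. Use them as signed digits in base $4L\delta^{-2}$. A sum of $L$ such integers determines the sum of the vectors, and each integer has absolute value below $2^{s^9-1}$. This gives the stated parameters. ∎

### B.5 Proof of Theorem 1

Let $C$ be a large integer. Suppose that $T<\mathrm{Log}(G)$ and that the accuracy at length $T$ is at least $\alpha=sT^{-1/(Ck)}$. Then $\alpha\le1$ and $T=(s/\alpha)^{Ck}$. A lookup table shows that $\mathrm{Log}(G)\le2^{s^2}$. Thus $s^C\le T\le2^{s^2}$, which makes $s$ large enough for Lemma 4.

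Set

$$\eta=\frac{\alpha}{4k},\qquad L=\lceil(s^9/\eta)^{c_0}\rceil,\qquad N=L^{2k}.$$

Then $N=(s/\alpha)^{O(k)}$. Here and below the implied constants do not depend on $C$, so we may assume $N\le T$.

**Finding a template.** By averaging, fix $\bar x\in G^{T-N}$ such that $M$ is correct on $\bar xw$ for at least an $\alpha$ fraction of $w\in G^N$. Take the sum tree of Lemma 4. Two such words with the same transcript have the same product, because their correct output bits differ by less than $1/4+1/2+1/4$. Hence some $G$-valued function $\varphi$ satisfies

$$\Pr\big[\mathrm{prod}(w)=\varphi(\tau_{2k}(w))\big]\ge\alpha.$$

Lemma 3 gives $\Pr[\mathrm{prod}(W(y))=\varphi(\tau)]\ge\alpha/2$. Since $y$ is independent of $(\tau,W)$, we can fix a template $W$ and an element $g_*$ such that

$$Y=\{y\in G:\mathrm{prod}(W(y))=g_*\}$$

has density at least $\alpha/2$. The template has a circuit of size $Ns^{O(1)}$. So does membership in $Y$, since $\mathrm{Mul}(G)\le s$.

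**Computing logarithms.** For $y\in Y$, write $W(y)=(w_1,\dots,w_{t-1},y,w_{t+1},\dots,w_N)$. Then

$$y=w_{t-1}^{-1}\cdots w_1^{-1}\;g_*\;w_N^{-1}\cdots w_{t+1}^{-1}.$$

Each factor is one of at most two fixed elements. Listing both, and selecting one with an exponent bit, gives an expression of the form in Definition 2.

To cover all of $G$, choose $m=\lceil2n/\alpha\rceil$ independent uniform elements $r_1,\dots,r_m$. The probability that some $y$ has $yr_j\notin Y$ for all $j$ is at most $2^n(1-\alpha/2)^m<1$. Fix a choice for which there is no such $y$. On input $y$, the circuit finds the first $j$ with $yr_j\in Y$, expresses $yr_j$ as above, and selects $r_j^{-1}$ as a final factor.

It follows that $\mathrm{Log}(G)\le mNs^{O(1)}=(s/\alpha)^{O(k)}$. For large $C$ this is at most $T$, a contradiction. The last assertion of the theorem follows by taking $T=s^{Ck}$. ∎

### B.6 Proof of Theorem 2

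($\Rightarrow$) Theorem 1 bounds $\mathrm{Log}(G_n)$. The bound on derived length is the theorem of Shakerinava et al. stated in Section 3. It also follows from Rochau (2026, Corollary 14), since the reachable set is finite, the networks are continuous, and decoding has a margin.

($\Leftarrow$) Let $G=G_n$ have derived length $\ell\le k$. Layer $r\le\ell$ stores the coordinate $\xi_r$ of the running product, using a $q_{rj}$th root of unity for each cyclic factor. All these states start at $1$, and any further layers are idle.

Let $g$ be the product before the token $x$. The logarithm circuit expresses $x$, and hence $x^{-1}$, as a product of fixed elements. Their coordinates are hard-wired, so collection (Appendix A.3) gives the coordinates of $x$ and $x^{-1}$.

By Appendix A.2, gate $r$ can read the coordinates of $\pi_{r-1}(gx)$ from the updated lower layers. Working in coordinates, it computes

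$$\pi_{r-1}(g)=\pi_{r-1}\big(\pi_{r-1}(gx)\,x^{-1}\big),\qquad \zeta=\xi_r\big(\pi_{r-1}(g)\,x\big).$$

It outputs $\rho=1$, $b=0$ and $\theta_j=\zeta_j/q_{rj}$. By (1), this is the correct update. The decoder reads all coordinates and multiplies out the letters.

The model has $|G|$ reachable states and size $n^{O(k)}(\mathrm{Log}(G)+\mathrm{Mul}(G))$. ∎

### B.7 Proof of Theorem 3

Let $Q=\lceil(\ell|G|+1)^{1/j}\rceil$ and $\Pi=Q^j$. Then $\Pi>\ell|G|$, $\log\Pi=O(n)$ and $Q=O(n|G|^{1/j})$.

A *slot* consists of $n$ coordinates that hold the bits of a group element, initially the identity. A gate preserves a slot with $(\lambda,b)=(1,0)$ and overwrites it with $\lambda=0$. We list the layers from bottom to top.

**Clock.** One layer stores $\exp(2\pi\mathrm i\,t/\Pi)$. All later networks read $c=t\bmod\Pi$ from it.

**Buffers.** There are $j$ buffer layers, each with slots $0,\dots,Q-1$. When $Q^{i-1}$ divides $t$, buffer $i$ writes the product of the last $Q^{i-1}$ tokens into slot $(t/Q^{i-1}-1)\bmod Q$. For $i=1$, this product is the current token. For $i>1$, it is the ordered product of the slots of buffer $i-1$, whose last slot has just been written.

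**Register.** One layer has a single slot. When $\Pi$ divides $t$, it receives the product of the slots of buffer $j$. During *period $m$*, meaning $m\Pi\le t<(m+1)\Pi$, it therefore holds

$$z_m=x_{(m-1)\Pi+1}\cdots x_{m\Pi}\quad(m\ge1),\qquad z_0=e.$$

**Accumulators.** There are $\ell$ further layers. Accumulator $r$ stores two elements of $A_r$ as roots of unity: a *value* and a *correction*, both initially zero. When $c=0$, the correction is reset to zero using $(\lambda,b)=(0,1)$. We maintain that, at the start of period $m$, the values are the coordinates of $g=z_0\cdots z_{m-1}$.

Divide the times $c=1,\dots,\ell|G|$ into $\ell$ sweeps of $|G|$ steps. Assign the sweeps to $r=\ell,\ell-1,\dots,1$, in that order. The position within a sweep, written in mixed radix, runs through all coordinate tuples $(\zeta_1,\dots,\zeta_\ell)$. During its sweep, the gate of accumulator $r$ tests whether

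$$\psi_\ell(\zeta_\ell)\cdots\psi_1(\zeta_1)=\pi_{r-1}(g)\,z_m.$$

Accumulators $1,\dots,r-1$ have not yet changed in this period, so both sides can be computed with $O(n)$ multiplications. Exactly one tuple passes the test. At that step the gate adds $\zeta_r$ to both the value and the correction. Otherwise, apart from the reset, it leaves them unchanged. By (1), the values at the end of the period are the coordinates of $gz_m$, as required.

**Decoder.** At any time in period $m$, subtracting the corrections from the values gives the coordinates of $g$. Write $c=\sum_{i=1}^jc_iQ^{i-1}$ in base $Q$, and let $P_i$ be the product of the first $c_i$ slots of buffer $i$. Then

$$x_1\cdots x_t=g\,z_m\,P_jP_{j-1}\cdots P_1,$$

which the decoder outputs.

There are $\ell+j+2=O(n)$ layers. Each network uses $O(jQ+n)$ group multiplications and has additional size $Qn^{O(1)}$. The total size is therefore $|G|^{1/j}\,\mathrm{Mul}(G)\,n^{O(1)}$. Every state coordinate is a bit or a root of unity of fixed order, so the model has finite precision. ∎
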